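# Graph Recovery in Nearly Quadratic Time under Arbitrary Site Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider graphical log-linear models in which every interaction varies from site to site according to an unspecified distribution. We show that the graph on $p$ responses can be recovered in time $O(p^2\log^2 p)$ when the interactions are pairwise, and in time $O(p^r\log^2 p)$ when they have order at most $r$. The degree of the graph and the sizes of the interactions affect only the constants. The procedure uses $O(\log p)$ sites with four individuals each. It requires no correlation decay and no similarity between sites beyond their common graph. The proof rests on a new decorrelation theorem for individuals that are conditioned to agree. We also show that site effects have an unavoidable statistical cost. For any fixed number of individuals per site, the number of sites must grow exponentially with the degree, even when all interactions are weak.

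**Key words and phrases:** contingency table, graphical models, Ising model, pinning lemma, random effects, structure learning

## 1 Introduction

A graphical log-linear model describes the conditional independencies of a contingency table by a graph with one vertex for each response. When individuals are collected at many sites, each site has its own table. The tables may share a graph while the sizes and signs of their interactions differ. Pooling the sites can then create edges that are present at no site, and conceal edges that are present at all of them. Here we ask whether the graph can still be found, by a computation that scales to many responses, when each site supplies only a few individuals.

Johnson and Hoeting (2003) propose the random effects discrete regression (REDR) model for data of this kind. They attach a random effect to every interaction that the graph allows, and they leave the choice of its distribution open. They study a class of "preservative" graphs for which the independencies survive integration over the random effects. In this class every connected set of responses must be complete.

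For a single population, graph recovery is well understood. Bresler et al. (2013) search over all possible neighborhoods, which takes time $p^{O(d)}$ for $p$ responses and maximum degree $d$. Bresler (2015) removes the degree from the exponent, and recovers Ising models in nearly quadratic time without assuming correlation decay. Vuffray et al. (2016) reduce the sample size, and Hamilton et al. (2017) and Klivans and Meka (2017) treat interactions of higher order. Chandrasekaran and Klivans (2024) allow random interactions, but all individuals share one realization of them.

Less is known for multiple sites. Xie and Honorio (2022) apply penalized logistic regression to pooled Ising data. They require an incoherence condition, and a centering condition under which the pooled score is nearly unbiased at a common parameter. Guo et al. (2023) identify directed graphs from grouped data when the conditional distributions vary independently of one another. Thompson et al. (2026) treat linear Gaussian directed models with normal random coefficients.

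Neither of the usual single-population arguments carries over to general site effects. Regression methods need a common parameter, and there may be none. Greedy methods rely on the fact that conditioning reduces entropy. With few individuals per site, however, one conditions on a response by requiring the individuals to agree on it. This reweights the sites, and it can remove almost all weight from the sites at which an edge is visible.

We prove a decorrelation theorem that holds in spite of this reweighting (Theorem 3.1). From it we obtain a deterministic recovery procedure whose running time has the same order in $p$, up to logarithms, as the fast single-population procedures above (Theorem 5.1). To our knowledge, this is the first guarantee under general site effects in which the exponent of $p$ does not grow with the degree.

Following this, we examine the limits of recovery. For a single population of bounded width, polynomially many observations suffice at every degree. We show that site effects force an exponential dependence on the degree, for every fixed number of individuals per site (Theorem 6.1). We also show that a site covariate can be traced to a connected set of responses, but in general not to particular members of that set.

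## 2 Preliminaries and notation

In this section, we fix notation and describe the model. Graphical terms follow Lauritzen (1996).

### 2.1 Notation

Let $\Phi$ be a set of $p\ge2$ responses, each with levels $0,\dots,m-1$, where $m\ge 2$. A *cell* is a vector $y=(y_v)_{v\in\Phi}$, and $y_C$ is its restriction to $C\subseteq\Phi$. A *table* is a probability distribution $P$ on the cells. If $z$ is a configuration of $C$, we abbreviate $P(Y_C=z)$ to $P(z)$. The distribution of $N$ independent individuals drawn from $P$ is $P^{\otimes N}$.

For an undirected graph $\mathcal G$ on $\Phi$, the set of neighbors of $u$ is $ne(u)$, and $cl(u)=ne(u)\cup\{u\}$. Logarithms are natural, and running time is counted in arithmetic operations.

### 2.2 The random effects model

Fix $r\ge2$. The table at a site is

$$
P_\theta(y)\propto\exp\Big\{\sum_{f\subseteq\Phi,\ 1\le|f|\le r}\theta_f(y_f)\Big\},\tag{1}
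$$

where $\theta_f(y_f)=0$ if any coordinate of $y_f$ is zero. The Ising model is the case $m=r=2$. In the REDR model, $\theta$ is the sum of a covariate effect and a random effect. Until Section 6.3 we do not separate the two.

Define the *width* at a vertex and the *strength* of a pair by

$$
\lambda_v(\theta)=\sum_{f\ni v}\|\theta_f\|_\infty,\qquad J_{uv}(\theta)=\max_{f\supseteq\{u,v\}}\|\theta_f\|_\infty .
$$

**Definition 2.1 (admissible distribution).** Let $1\le d<p$, $\lambda>0$, $0<\alpha\le1$ and $\kappa\ge0$. A distribution $\pi$ of $\theta$ is *$(d,\lambda,\alpha,\kappa)$-admissible* for $\mathcal G$ if

- **(A1)** $\mathcal G$ has maximum degree at most $d$, and almost surely $\theta_f=0$ unless $f$ is complete in $\mathcal G$;
- **(A2)** $\pi(\lambda_v>\lambda)\le\kappa$ for every vertex $v$;
- **(A3)** $\int\min(J_{uv},1)^2\,d\pi\ge\alpha^2$ for every edge $\{u,v\}$.

The interactions may depend on one another in any way. They may have mean zero, and an edge may be absent at most sites.

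We observe $S$ sites with parameters $\theta^1,\dots,\theta^S$. Given these parameters, all individuals are independent, and those at site $s$ have table $P_{\theta^s}$. Two sampling schemes are allowed. With *random sites*, the parameters are independent draws from $\pi$. With *fixed sites*, they are arbitrary, and $\pi$ denotes their empirical distribution. Spatially dependent site effects fall under the second scheme once we condition on their values.

## 3 Conditioning on agreement

In this section we prove a result about arbitrary mixtures of tables. It will be used in Section 5 to separate the neighbors of a response from other responses that are correlated with it.

Montanari (2008) and Raghavendra and Tan (2012) show that conditioning on a few random coordinates makes most of the other coordinates nearly uncorrelated. This is known as the pinning lemma. We need a version in which a configuration $z$ receives weight $P(z)^4$, in which $P$ itself is reweighted, and in which the exceptional probability is exponentially small. We replace the usual entropy argument by log-convexity of moments. The use of convexity to concentrate an overlap is familiar from spin glass theory (Panchenko, 2013).

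Let $w$ be a probability distribution on a family of sets $I\subseteq\Phi$, each having at most $n\ge2$ configurations. Let $C_k$ be the union of $k$ independent draws from $w$. For a table $P$, put $\chi_{I,b}(y)=1\{y_I=b\}-P(Y_I=b)$ and

$$
W_P(y,y')=\sum_I w_I\sum_b\chi_{I,b}(y)\chi_{I,b}(y'),\qquad \tau_\delta(P)=P^{\otimes2}(|W_P|>\delta).
$$

Since $\sum_b\chi_{I,b}(y)^2\le2$, we have $|W_P|\le2$.

Let $\nu$ be a nonzero finite measure on tables. Define a measure $\nu_k$ on triples $(P,C,z)$, where $z$ is a configuration of $C$, by the weights

$$
\nu(dP)\,\Pr(C_k=C)\,P(z)^4 .
$$

Denote its total mass by $\mu_k$.

**Theorem 3.1.** *Let $0<\delta<1$, let $q$ be a positive even integer, and put*

$$
\ell=\lceil128n/\delta^2\rceil,\qquad \ell'=\lceil6\ell\log n\rceil,\qquad \mathcal K=\{j\ell q:\ j=1,\dots,\ell'\}.
$$

*Then $\mu_k\ge n^{-3k}\mu_0$ for all $k$, and at least half of the values $k\in\mathcal K$ satisfy*

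$$
\int\tau_\delta\big(P(\cdot\mid z)\big)\,d\nu_k\le2^{-q}\mu_k .\tag{2}
$$

*Proof.* For four cells, define the overlap

$$
R=\sum_Iw_I\,1\{y^1_I=y^2_I=y^3_I=y^4_I\}\in[0,1].\tag{3}
$$

The probability that the four cells agree on $C_k$ is $R^k$. Hence $\mu_k=\iint R^k\,dP^{\otimes4}\,d\nu$. Since $\sum_bP(Y_I=b)^4\ge n^{-3}$, Jensen's inequality gives

$$
\mu_k/\mu_0\ge(\mu_1/\mu_0)^k\ge n^{-3k}.
$$

First, we show that $R$ concentrates. Put $L=\ell q$ and

$$
\Delta_j=\log\frac{\mu_{(j+1)L}\,\mu_{(j-1)L}}{\mu_{jL}^2}.
$$

These numbers are nonnegative by the Cauchy–Schwarz inequality. Their sum telescopes, and $\mu_k$ is nonincreasing, so

$$
\sum_{j=1}^{\ell'}\Delta_j\le\log(\mu_0/\mu_L)\le3L\log n\le\ell'q/2 .
$$

Therefore $\Delta_j\le q$ for at least half of the indices. Fix such a $j$ and put $k=jL$.

Let $\mathbb E$ refer to the following experiment. Draw $(P,C,z)$ from $\nu_k/\mu_k$, and then draw four independent individuals from $P(\cdot\mid z)$. The four individuals have density $R^k/\mu_k$ with respect to $\int P^{\otimes4}d\nu$. In particular, $R>0$ almost surely. Define $c\in(0,1]$ by $c^L=\mu_{k+L}/\mu_k$. Then

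$$
\mathbb E(R/c)^L=1,\qquad \mathbb E(c/R)^L\le e^{\Delta_j}\le e^q ,
$$

so $\mathbb E\exp\{L|\log(R/c)|\}\le2e^q$. Now use $|R-c|\le|\log(R/c)|$ and the inequality $x^q\le(q/e)^qe^x$ for $x\ge0$. We obtain

$$
\mathbb E|R-c|^q\le2(q/L)^q\le(2/\ell)^q .\tag{4}
$$

Next, we pass from $R$ to $W$. Condition on $(P,C,z)$, write $\mathbb E'$ for the conditional expectation, and form $\chi$ and $W$ from the table $P(\cdot\mid z)$. Let $E_i$ denote integration over the $i$th individual, and put

$$
H=\prod_{i=1}^4(\mathrm{Id}-E_i)\,(R-c)=\sum_Iw_I\sum_b\prod_{i=1}^4\chi_{I,b}(Y^i).
$$

Each operator $\mathrm{Id}-E_i$ has norm at most $2$ on $L^q$. Hence $\mathbb E'H^q\le16^q\,\mathbb E'|R-c|^q$.

For a sequence $\mathbf i=((I_1,b_1),\dots,(I_q,b_q))$, write $w_{\mathbf i}=\prod_lw_{I_l}$ and $x_{\mathbf i}=\mathbb E'\prod_l\chi_{I_l,b_l}(Y^1)$. Expanding the powers and using conditional independence gives

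$$
\mathbb E'W(Y^1,Y^2)^q=\sum_{\mathbf i}w_{\mathbf i}x_{\mathbf i}^2,\qquad \mathbb E'H^q=\sum_{\mathbf i}w_{\mathbf i}x_{\mathbf i}^4 .
$$

Since $\sum_{\mathbf i}w_{\mathbf i}\le n^q$, the Cauchy–Schwarz inequality gives $(\mathbb E'W^q)^2\le n^q\,\mathbb E'H^q$. By Jensen's inequality and (4),

$$
(\mathbb EW^q)^2\le(32n/\ell)^q\le(\delta/2)^{2q}.
$$

As $q$ is even, Markov's inequality now gives (2). □

The set $\mathcal K$ does not depend on $p$, $w$ or $\nu$. We may therefore apply the theorem to a measure $\nu$ that depends on the unknown parameters.

## 4 A dependence measure for multiple sites

In this section, we define the statistic used by the procedure and bound its expectation at a single site. The statistic is an unbiased estimate of a sum of squared minors. Estimates of this type, based on four observations, are used by Canonne et al. (2018) to test conditional independence in one population.

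### 4.1 Formulation

Fix a response $u$. For $a=1,\dots,m-1$, put

$$
s_a(y,y')=1\{y_u=a,\ y'_u=0\}-1\{y_u=0,\ y'_u=a\}.
$$

For sets $I,C\subseteq\Phi\setminus\{u\}$, which may overlap, and four individuals from one site, define

$$
\psi(u,I\mid C)=1\{y^1_C=y^2_C=y^3_C=y^4_C\}\;1\{y^1_I=y^3_I\}\sum_as_a(y^1,y^2)\,s_a(y^3,y^4).\tag{5}
$$

At most one term of the sum is nonzero, so $|\psi|\le1$. Let $\widehat T(u,I\mid C)$ be the average of (5) over the $S$ sites.

To compute the expectation, fix $\theta$ and a configuration $z$ of $C$. Write $E_z$ for expectation under $P_\theta(\cdot\mid z)$, and define

$$
g_a(y)=P_\theta(Y_u=a\mid y_{\Phi\setminus\{u\}}),\qquad \bar g_a=E_zg_a,\qquad \rho_a=g_a\bar g_0-g_0\bar g_a .
$$

Note that $E_z\rho_a=0$. Put

$$
Q(I)=\sum_{a\ge1}\sum_b\big(E_z[\rho_a1\{Y_I=b\}]\big)^2,\qquad A=\sum_{a\ge1}\big(E_z|\rho_a|\big)^2 .
$$

Both quantities depend on $(\theta,C,z)$.

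**Lemma 4.1.** *At a site with parameter $\theta$, the expectation of $\psi(u,I\mid C)$ is $\sum_zP_\theta(z)^4Q(I)$. In particular, it lies in $[0,1]$.*

*Proof.* Split (5) according to the common value $z$ on $C$ and the common value $b$ on $I$. Given $z$, the two pairs of individuals are independent. Each pair contributes the factor

$$
P_\theta(Y_u=a,Y_I=b\mid z)\,\bar g_0-P_\theta(Y_u=0,Y_I=b\mid z)\,\bar g_a=E_z[\rho_a1\{Y_I=b\}].\qquad\square
$$

### 4.2 Bounds at a single site

Call $\theta$ *regular for $u$* if it obeys the zero constraints in (A1) and $\lambda_v(\theta)\le\lambda$ for all $v\in cl(u)$. Define the constants

$$
M=me^{2\lambda},\quad D=(dm)^{r-1},\quad \Lambda=4M^{2d+4},\quad \gamma=\max\Big\{\frac1{(D+2)!},\ \frac1{(4DM)^{r+2}}\Big\}.\tag{6}
$$

At a regular site, each response in $cl(u)$ takes each level with probability at least $1/M$, given all the other responses. By averaging, the same holds given any subset of the others.

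Let $U=ne(u)\setminus C$, and let $\mathcal U$ be the family of nonempty subsets of $U$ with at most $r-1$ members. There are at most $D$ pairs $(I,b)$ with $I\in\mathcal U$ and $b$ a configuration of $I$. On the cells with $y_C=z$, the logit

$$
h_a(y)=\log\frac{g_a(y)}{g_0(y)}=\sum_{f\ni u}\theta_f(a,y_{f\setminus\{u\}})
$$

is a function of $y_U$. We measure its variation by

$$
\omega=\min\Big\{1,\ \max_a\big(\max_{y_U}h_a-\min_{y_U}h_a\big)\Big\}.
$$

It is important that $\omega$ depends on $(C,z)$ only through $C\cap ne(u)$ and the restriction of $z$ to that set.

**Lemma 4.2.** *Let $\theta$ be regular for $u$. Then*

1. *$|\rho_a|\le\omega$ on the cells with $y_C=z$, and $A\ge\omega^2/\Lambda$;*
2. *$\sum_{I\in\mathcal U}Q(I)\ge\gamma^2A$;*
3. *for every distribution $w$ on subsets of $\Phi\setminus\{u\}$ and every $\delta>0$,*
$$
\sum_Iw_IQ(I)\le\delta A+2m\,\omega^2\,\tau_\delta\big(P_\theta(\cdot\mid z)\big).
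$$

*Proof.* Put $t_a=\log(\bar g_a/\bar g_0)$. Since $e^{t_a}=E_z[g_0e^{h_a}]/E_zg_0$, the number $t_a$ lies between the extreme values of $h_a$. The two terms of $\rho_a$ lie in $[M^{-2},1]$, and their log ratio is $h_a-t_a$. By the mean value theorem,

$$
\operatorname{sign}\rho_a=\operatorname{sign}(h_a-t_a),\qquad M^{-2}|h_a-t_a|\le|\rho_a|\le\min\{1,|h_a-t_a|\}.\tag{7}
$$

This gives $|\rho_a|\le\omega$. For some $a$ and some $y_U$ we have $|h_a-t_a|\ge\omega/2$, and this $y_U$ has conditional probability at least $M^{-d}$. Thus $E_z|\rho_a|\ge\omega/(2M^{d+2})$, which proves statement 1.

Statement 2 is deduced from (7) in Appendix A.

For statement 3, let $Y$ and $Y'$ be independent draws from $P_\theta(\cdot\mid z)$, and form $W$ from this table. Since $E_z\rho_a=0$,

$$
\sum_Iw_IQ(I)=\sum_aE_z[\rho_a(Y)\rho_a(Y')W(Y,Y')].
$$

The event $|W|\le\delta$ contributes at most $\delta A$. On its complement, use $|\rho_a|\le\omega$ and $|W|\le2$. □

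**Lemma 4.3.** *Let $\theta$ be regular for $u$, let $v\in ne(u)$, and let $C\subseteq ne(u)\setminus\{v\}$. Then*

$$
\sum_zP_\theta(z)^4\omega^2\ge4^{-r}M^{-4d}\min(J_{uv},1)^2 .
$$

*Proof.* Choose $f\supseteq\{u,v\}$ and $y_f$ with $|\theta_f(y_f)|=J_{uv}$, which we may assume is positive. Let $a=y_u$. By Möbius inversion, $\theta_f(y_f)$ is a signed sum of $2^{|f|-2}$ differences of $h_a$ between cells that differ only at $v$. One of these differences has size at least $2^{-r}J_{uv}$. If $z$ is the common restriction of its two cells to $C$, then $\omega\ge2^{-r}\min(J_{uv},1)$ and $P_\theta(z)\ge M^{-d}$. □

## 5 Recovery of the graph

We now combine the preceding results. Put $n=m^{r-1}$ and $\delta=\gamma^2/(48D^2)$. Let $q$ be the least even integer with $2^q\ge2m\Lambda/\delta$. Take $\mathcal K$ from Theorem 3.1, let $K=\max\mathcal K$, and note that $K\ge d$. Finally, define

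$$
a_0=\frac{\alpha^2}{2\cdot4^rM^{4d}},\qquad \sigma=\frac{\delta\,n^{-3K}a_0}{\Lambda},\qquad \eta=\frac{\sigma}{8(K+1)},\qquad B=2048\,rK\Big(\frac{\alpha^2}{\sigma}\Big)^2.\tag{8}
$$

The constant $B$ depends only on $d$, $m$, $r$ and $\lambda$.

Throughout this section, $\pi$ is $(d,\lambda,\alpha,\alpha^2/B)$-admissible for $\mathcal G$. Let $\pi_u$ be the restriction of $\pi$, without renormalization, to the parameters that are regular for $u$. The mass removed is at most

$$
(d+1)\alpha^2/B\le\sigma/16\le\alpha^2/2.\tag{9}
$$

Define

$$
T(u,I\mid C)=\int\sum_zP_\theta(z)^4Q(I)\,d\pi_u\in[0,1].
$$

By Lemma 4.3, (A3) and (9), the configurations $z_0$ of any proper subset $C_0$ of $ne(u)$ satisfy

$$
\int\sum_{z_0}P_\theta(z_0)^4\omega^2\,d\pi_u\ge a_0 .\tag{10}
$$

### 5.1 Separation of the neighbors

For $C_0\subseteq\Phi\setminus\{u\}$, let $\mathcal I$ be the family of nonempty subsets of $\Phi\setminus(C_0\cup\{u\})$ with at most $r-1$ members. Then $|\mathcal I|\le p^{r-1}$. For a distribution $w$ on $\mathcal I$ and $k\in\mathcal K$, put

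$$
F_k^w(I)=\sum_C\Pr(C_k=C)\,T(u,I\mid C_0\cup C).
$$

The next result states that some set of undiscovered neighbors scores far above the $w$-average.

**Proposition 5.1.** *Let $C_0$ be a proper subset of $ne(u)$, and form $\mathcal U$ from $U=ne(u)\setminus C_0$. Suppose that $w$ gives no mass to sets that meet $U$. Then, for at least half of the values $k\in\mathcal K$,*

$$
\sum_{I\in\mathcal U}F^w_k(I)\ge16D^2\Big\{\sum_Iw_IF^w_k(I)+\sigma\Big\}.
$$

*Proof.* Let $\nu$ give the conditional table $P_\theta(\cdot\mid z_0)$ the weight $\pi_u(d\theta)P_\theta(z_0)^4\omega^2$. By (10), $\mu_0\ge a_0$.

The random set $C_k$ contains no neighbor of $u$, so conditioning on it leaves $\omega$ unchanged. Write $\langle\,\cdot\,\rangle_k$ for integration against the weights $\pi_u(d\theta)\Pr(C_k=C)P_\theta(z)^4$, where $z$ runs over the configurations of $C_0\cup C$. Then $\mu_k=\langle\omega^2\rangle_k$. By Theorem 3.1, at least half of the $k\in\mathcal K$ satisfy

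$$
\big\langle\omega^2\,\tau_\delta(P_\theta(\cdot\mid z))\big\rangle_k\le2^{-q}\mu_k .
$$

Fix such a $k$. Statement 1 of Lemma 4.2 gives

$$
\langle A\rangle_k\ge\mu_k/\Lambda\ge n^{-3K}a_0/\Lambda=\sigma/\delta .
$$

Statement 3 and the choice of $q$ then give

$$
\sum_Iw_IF_k^w(I)+\sigma\le\delta\langle A\rangle_k+2m2^{-q}\mu_k+\sigma\le3\delta\langle A\rangle_k .
$$

Statement 2 gives $\sum_{I\in\mathcal U}F^w_k(I)\ge\gamma^2\langle A\rangle_k$. Since $\gamma^2/(3\delta)=16D^2$, the result follows. □

### 5.2 The procedure

We locate high scoring sets by repeated doubling of weights, a device taken from Clarkson (1995). Klivans and Meka (2017) also use multiplicative weights, in their case to fit regression coefficients. Here the weights determine what is conditioned on.

**Candidate list.** Given $u$ and $C_0$, assign weight $1$ to each $I\in\mathcal I$. Repeat the following steps for $t_0=\lceil12Dr\log p\rceil$ rounds.

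1. Let $w$ be the current weights divided by their total. Compute the overlap $R_s$ of (3) at each site $s$.
2. For $k\in\mathcal K$ and $I\in\mathcal I$, with $\psi_s$ the value of (5) at site $s$, compute
$$
\widehat F_k(I)=\max\Big\{0,\ \frac1S\sum_{s=1}^SR_s^k\,\psi_s(u,I\mid C_0)\Big\}.
$$
3. Double the weight of every $I$ for which
$$
x(I)=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\frac{\widehat F_k(I)}{\sum_{I'}w_{I'}\widehat F_k(I')+\sigma}\ \ge\ 4D .
$$

Let $\bar w$ be the average of $w$ over the rounds, and return

$$
\mathcal L(u,C_0)=\Big\{v:\ \sum_{I\ni v}\bar w_I\ge\frac{\eta}{2d}\Big\}.
$$

This list has at most $2dr/\eta$ members, a bound that does not depend on $p$.

**Search.** For each $u$, grow a tree of sets with root $\emptyset$. A set $C_0$ with $|C_0|<d$ has the children $C_0\cup\{v\}$ for $v\in\mathcal L(u,C_0)$.

**Selection.** Accept a set $C$ of the tree if

$$
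\widehat T\big(u,\{v\}\mid(C\cup C')\setminus\{v\}\big)\le\sigma/2
$$

for every $C'$ in the tree and every $v\in C'\setminus C$. Report a smallest accepted set as the neighborhood of $u$, or the empty set if none is accepted. This last check is in the spirit of Bresler et al. (2013).

### 5.3 Properties of the procedure

The analysis takes place on the event that

$$
|\widehat T(u,I\mid C)-T(u,I\mid C)|\le\sigma/8\quad\text{for all }u,\ \ 1\le|I|\le r-1,\ \ |C|\le rK.\tag{11}
$$

This event does not involve $w$, so the dependence of the weights on the data causes no difficulty.

**Lemma 5.1.** *Suppose that (11) holds and that $C_0$ is a proper subset of $ne(u)$. Then $\mathcal L(u,C_0)$ contains a member of $U=ne(u)\setminus C_0$.*

*Proof.* Call a round *light* if $w$ gives mass at most $\eta$ to the sets that meet $U$. We first show that every light round doubles a member of $\mathcal U$.

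Let $w'$ be $w$ conditioned on not meeting $U$. The total variation distance between $w$ and $w'$ is at most $\eta$, and that between the corresponding distributions of $C_k$ is at most $K\eta$. From (3) and (5),

$$
\frac1S\sum_sR_s^k\,\psi_s(u,I\mid C_0)=\sum_C\Pr(C_k=C)\,\widehat T(u,I\mid C_0\cup C),
$$

where $C_k$ is drawn using $w$. Here $|C_0\cup C|\le d+(r-1)K\le rK$. Since $0\le T\le1$, (11) gives

$$
|\widehat F_k(I)-F_k^{w'}(I)|\le\sigma/8+K\eta\le\sigma/4
$$

and

$$
\sum_Iw_I\widehat F_k(I)\le\sum_Iw'_IF_k^{w'}(I)+\sigma/8+(K+1)\eta=\sum_Iw'_IF_k^{w'}(I)+\sigma/4 .
$$

Apply Proposition 5.1 to $w'$. For at least half of the $k\in\mathcal K$,

$$
\sum_{I\in\mathcal U}\widehat F_k(I)\ge16D^2\Big\{\sum_Iw_I\widehat F_k(I)+\frac{3\sigma}4\Big\}-\frac{D\sigma}4\ge8D^2\Big\{\sum_Iw_I\widehat F_k(I)+\sigma\Big\}.
$$

Therefore $\sum_{I\in\mathcal U}x(I)\ge4D^2$. Since $|\mathcal U|\le D$, some member of $\mathcal U$ is doubled.

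In every round, light or not, $\sum_Iw_Ix(I)\le1$. The doubled sets thus have $w$-mass at most $1/(4D)$, and the final total weight is at most $p^{r-1}e^{t_0/(4D)}$. If half or more of the rounds were light, some member of $\mathcal U$ would finish with weight at least $2^{t_0/(2D)}$. This exceeds the bound on the total, because $\tfrac12\log2-\tfrac14>\tfrac1{12}$ and $t_0\ge12Dr\log p$.

So more than half of the rounds are not light, and $\bar w$ gives mass at least $\eta/2$ to the sets that meet $U$. As $|U|\le d$, some member of $U$ is in the list. □

We can now state the main theorem.

**Theorem 5.1.** *Let $\pi$ be $(d,\lambda,\alpha,\alpha^2/B)$-admissible for $\mathcal G$, with $B$ given by (8), and let $0<\zeta<1$. Suppose that four individuals are observed at each of*

$$
S\ge B\,\alpha^{-4}\log(p/\zeta)
$$

*random or fixed sites. Then the procedure of Section 5.2 returns $\mathcal G$ with probability at least $1-\zeta$. Its running time is*

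$$
O\big\{(B/\alpha^2)^{2d+1}\,S\,p^r\log p\big\}.
$$

*Moreover, there are constants $c_1=c_1(d,m,r)$ and $c_2=c_2(r)$ such that*

$$
\log B\le\min\big\{c_1(1+\lambda),\ (dme^{\lambda})^{c_2}\big\}.\tag{12}
$$

*Proof.* Under either sampling scheme, $\widehat T$ is an average of independent variables in $[-1,1]$. By Lemma 4.1 and (9), its mean is within $\sigma/16$ of $T$. By the inequality of Hoeffding (1963), it deviates from its mean by more than $\sigma/16$ with probability at most $2\exp(-S\sigma^2/512)$. There are at most $p^{2rK}$ triples in (11), and $S\sigma^2/512\ge4rK\log(p/\zeta)$. Hence (11) holds with probability at least $1-\zeta$.

Assume (11). By Lemma 5.1 and induction on $|C_0|$, the tree for $u$ contains $ne(u)$. If a set $C$ of the tree contains $ne(u)$, then $\omega=0$ in each of its tests. In that case $T=0$, and $C$ is accepted.

Now suppose that $C$ omits a neighbor $v$, and consider the test with $C'=ne(u)$. The conditioning set consists of $ne(u)\setminus\{v\}$ and at most $d$ other responses, so $\mathcal U=\{\{v\}\}$. The fourth powers of the conditional probabilities of the configurations of those other responses sum to at least $m^{-3d}$. Lemma 4.2 and (10) give

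$$
T\ge\gamma^2m^{-3d}a_0/\Lambda\ge\sigma .
$$

Thus $\widehat T\ge7\sigma/8$, and $C$ is rejected. The smallest accepted set is therefore $ne(u)$.

For the running time, each of the $p$ trees has at most $(1+2dr/\eta)^d\le(B/\alpha^2)^d$ nodes. One candidate list costs $O(t_0rKSp^{r-1})=O(BSp^{r-1}\log p)$ operations. Selection costs $O(d^2S)$ for each pair of nodes. These bounds give the stated total.

Finally, (8) shows that $\log B=O\{K\log n+d\log M+\log(1/\delta)\}$. Here $K=\ell\ell'q$, the integers $\ell$ and $\ell'$ are bounded by polynomials in $n$ and $1/\delta$, and $q=O\{d\log M+\log(1/\delta)\}$. The first expression for $\gamma$ in (6) bounds $1/\delta$ independently of $\lambda$, which gives the first bound in (12). The second expression bounds $1/\delta$ by a polynomial in $DM$ whose degree depends only on $r$, which gives the other. □

With the other parameters fixed and $S$ of order $\log p$, the running time is $O(p^r\log^2p)$. Because $\log B$ grows at most linearly in $\lambda$, the theorem also covers unbounded effects.

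**Corollary 5.1.** *Suppose that the sites are random, that (A1) and (A3) hold, and that every coordinate of $\theta$ satisfies $\pi(|\theta_f(y_f)|>x)\le2e^{-x^2/b^2}$ for all $x>0$. Then, for a suitable choice of $\lambda$, the conclusions of Theorem 5.1 hold with*

$$
\log B\le c_3\big\{1+\sqrt{\log(1/\alpha)}\big\},\qquad c_3=c_3(d,m,r,b).
$$

*Proof.* The width $\lambda_v$ involves at most $D'=m(D+1)$ coordinates. Hence $\pi(\lambda_v>\lambda)\le2D'\exp\{-\lambda^2/(bD')^2\}$. This is at most $\alpha^2e^{-c_1(1+\lambda)}\le\alpha^2/B$ when $\lambda$ is a sufficiently large multiple of $1+\sqrt{\log(1/\alpha)}$. □

The corollary includes REDR models with normal random effects, correlated in any way, whose covariates are categorical or are conditional Gaussian and enter linearly. The graph need not be preservative.

## 6 Limits of recovery

We now examine which features of Theorem 5.1 are forced by the problem. All results in this section concern random sites and place no restriction on computation.

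### 6.1 Dependence on the degree

For a single Ising population of bounded width, Klivans and Meka (2017) recover the graph from a number of observations that is polynomial in $1/\alpha$ and $\log p$, whatever the degree. At bounded width, (12) is instead exponential in a power of $d$. We show that exponential growth cannot be avoided.

Regard $N$ individuals with binary responses as an array with $N$ rows. For a graph $\mathcal H$, let $\mathbf t$ list the column sums and the inner products of columns that are adjacent in $\mathcal H$.

**Lemma 6.1.** *As $\theta$ ranges over any nonempty open set of Ising parameters on $\mathcal H$, the functions $P_\theta^{\otimes N}$ span all functions of $\mathbf t$.*

*Proof.* The function $P_\theta^{\otimes N}$ is a positive multiple of $e^{\theta\cdot\mathbf t}$. If the span were smaller, a nontrivial sum $\sum_{\mathbf t}c_{\mathbf t}e^{\theta\cdot\mathbf t}$ would vanish on an open set. This is impossible, since distinct exponentials are linearly independent. □

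**Theorem 6.1.** *For every $N\ge1$ and $\lambda>0$ there is a $c>0$ with the following property. Whenever $N<d<p$, there are two distributions of Ising parameters that are $(d,\lambda,\sqrt{c/d},0)$-admissible for different graphs, and whose distributions of $N$ individuals from a site are within $e^{-cd}$ in total variation. Consequently, a procedure that finds the graph with probability at least $2/3$ under both requires $S\ge e^{cd}/3$ sites.*

*Proof.* Put $\lambda_0=\min(\lambda,1)/(N+2)$. By a *mixture on $\mathcal H$* we mean a finite combination, with nonnegative coefficients, of functions $P_\theta^{\otimes N}$, where $\theta$ is an Ising parameter on $\mathcal H$ with all coordinates in $(-\lambda_0,\lambda_0)$. Its mass need not be one. A tensor product of mixtures on disjoint vertex sets is a mixture on the union of the graphs.

A *block* is a complete graph on $N$ vertices. Consider the event that the array of a block is a permutation matrix. This means that all column sums are one and all inner products are zero, so its indicator is a function of $\mathbf t$. By Lemma 6.1, the indicator is a difference of two mixtures. After rescaling, a positive multiple $e$ of the indicator satisfies

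$$
e=b-b',
$$

where $b$ and $b'$ are mixtures on the block with masses $1$ and $1-\varepsilon$, for some $\varepsilon>0$.

Take two further vertices $u$ and $v$. Let $G_1$ be the distribution of $N$ individuals from the table on $\{u,v\}$ with interaction $\lambda_0/2$ and zero main effects. Let $G_0$ be the same with interaction zero. Let $\mathcal H$ join $u$ and $v$ to all vertices of a block, but not to each other.

When the block is a permutation matrix, each of its columns marks one individual. The inner products of that column with columns $u$ and $v$ reveal that individual's pair $(y_u,y_v)$. Since $G_1$ depends only on the unordered list of these pairs, $G_1\otimes e$ is a function of the statistic $\mathbf t$ of $\mathcal H$. By Lemma 6.1,

$$
G_1\otimes e=a^+-a^-
$$

for mixtures $a^\pm$ on $\mathcal H$. Let $c_0$ bound their masses. Both $c_0$ and $\varepsilon$ depend only on $N$ and $\lambda$.

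Now take $L=\lfloor(d-1)/N\rfloor\ge d/(4N)$ blocks. Multiplying the telescoping identity

$$
b^{\otimes L}-(b')^{\otimes L}=\sum_{j=1}^L(b')^{\otimes(j-1)}\otimes e\otimes b^{\otimes(L-j)}
$$

by $G_1$ gives

$$
G_1\otimes b^{\otimes L}+A^-=G_1\otimes(b')^{\otimes L}+A^+,\tag{13}
$$

where

$$
A^\pm=\sum_{j=1}^L(b')^{\otimes(j-1)}\otimes a_j^\pm\otimes b^{\otimes(L-j)}
$$

and $a_j^\pm$ acts on $u$, $v$ and block $j$. The masses of $A^\pm$ are at most $c_0\sum_j(1-\varepsilon)^{j-1}\le c_0/\varepsilon$, whatever the value of $L$.

To ensure (A3), define one more mixture $A^0$, of mass one. Choose a block uniformly, give interaction $\lambda_0/2$ to all edges of its copy of $\mathcal H$, and set all other parameters to zero. Put

$$
\Pi_1=G_1\otimes b^{\otimes L}+A^-+A^0,\qquad \Pi_0=G_0\otimes(b')^{\otimes L}+A^++A^0 .
$$

By (13), $\Pi_1-\Pi_0=(G_1-G_0)\otimes(b')^{\otimes L}$. The two mixtures therefore have the same mass $Z\in[2,\,2+c_0/\varepsilon]$. After division by $Z$, their total variation distance is at most $(1-\varepsilon)^L$.

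The graph of $\Pi_0$ is the union of the $L$ copies of $\mathcal H$. The graph of $\Pi_1$ has the additional edge $\{u,v\}$. Both have maximum degree at most $LN+1\le d$, and isolated vertices can be added to bring the total to $p$. In each table that occurs, at most one block interacts with $u$ and $v$, so all widths are at most $(N+2)\lambda_0\le\lambda$. Each edge has mean squared strength at least $\lambda_0^2/(4LZ)$. This proves the first claim for sufficiently small $c$.

With $S$ sites, the total variation distance is at most $Se^{-cd}$. A procedure with the stated accuracy forces this distance to be at least $1/3$. □

### 6.2 Individuals and sites

Two elementary examples show that the speed of the procedure costs nothing in the number of individuals per site, or in the order of $S$ as a function of $p$ and $\alpha$.

**Proposition 6.1.** *Three individuals per site do not identify the graph of an Ising model of bounded width. With four individuals, $p\ge4$ and $\lambda\ge3\alpha/2$, recovery with probability at least $2/3$ under all admissible distributions requires $S\ge c\,\alpha^{-4}\log p$, where $c>0$ is an absolute constant.*

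*Proof.* Write $x_v=2y_v-1$. Consider the table $(1+ax_u+bx_v+hx_ux_v)/4$ with

$$
(a,b,h)=(\xi s/4,\ \xi s'/4,\ ss'/16),
$$

where $s$ and $s'$ are uniform signs and $\xi,s,s'$ are independent. If $\xi=1$, the two responses are independent at every site. If $\xi$ is uniform on $\{0,\sqrt2\}$, they are dependent at every site. All of these tables are positive. The only nonconstant monomials of degree at most three with nonzero mean are $a^2$, $b^2$, $h^2$ and $abh$. Their means involve $\xi$ only through $E\xi^2=1$. So three individuals have the same distribution in both cases.

For the second claim, choose a pair $\{u,v\}$ and let the table be proportional to $1\pm tx_ux_v$, with a uniform sign at each site and $t=\tanh(\alpha/4)$. The strength is $\alpha$ and the width is $3\alpha/2$. The chi-squared divergence of four individuals from the uniform distribution is

$$
\tfrac12\{(1+t^2)^4+(1-t^2)^4\}-1\le7t^4 .
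$$

The mutual information between a uniformly chosen pair and the data is thus at most $7St^4$. Fano's inequality gives $7St^4\ge\frac23\log\binom p2-\log2$. □

### 6.3 Edges from site covariates

The REDR chain graph also has arrows from site covariates to responses. For a preservative graph, Johnson and Hoeting (2003) require a parent of one response to be a parent of its whole connected component. When the distribution of the random effects is unspecified, no finer description can be identified in general. The proof perturbs the mixing density, as is customary for panel data (Chamberlain, 2010).

**Proposition 6.2.** *Let $\mathcal G$ be connected, and let $\Theta$ be the space of parameters obeying the zero constraints in (A1). Let $\theta=X\beta+\epsilon$, where $\beta,\epsilon\in\Theta$ and $X\in\{0,1\}$ is a nonconstant site covariate independent of $\epsilon$.*

1. *The distribution of one individual depends on $X$ if and only if $\beta\ne0$.*
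2. *Suppose that $\beta\neq0$ and that $\epsilon$ has a positive continuous density on $\Theta$. For each $N$, every $\beta'$ sufficiently close to $\beta$ gives the same distribution of $N$ individuals given $X$, under a suitable density for $\epsilon$.*

In particular, $\beta'$ may be chosen so that $X$ is a parent of every response.

*Proof.* If $\beta\neq0$, the function $\sum_f\beta_f(y_f)$ is not constant. The derivative in $s$ of its mean under $P_{\epsilon+s\beta}$ is its variance, which is positive. Its mean is therefore larger when $X=1$ than when $X=0$. The converse in statement 1 is immediate.

For statement 2, write the normalizing sum of $P_{\beta+\epsilon}$ as a polynomial $Z_\beta(x)$ in the coordinatewise exponentials $x=e^\epsilon$. It has constant term one and degree one in each variable.

We claim that $Z_\beta$ is irreducible. Two factors would involve disjoint sets of variables and have nonzero constant terms, so every monomial of either factor would be a monomial of $Z_\beta$. A monomial of $Z_\beta$ containing the variable for $(f,y_f)$ also contains the variables for $(\{v\},y_v)$, $v\in f$. These must therefore belong to the same factor. Since $\mathcal G$ is connected, one factor contains all the variables, which proves the claim. As $Z_0$ and $Z_\beta$ are different and have the same constant term, they are coprime.

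Let $\varphi_{\beta,\mathbf t}(\epsilon)$ be the probability, under $P_{\beta+\epsilon}^{\otimes N}$, that the sufficient statistic equals an attainable value $\mathbf t$. It is a positive multiple of $x^{\mathbf t}/Z_\beta^N$. Collect the constant $1$ and the functions $\varphi_{0,\mathbf t}$ and $\varphi_{\beta,\mathbf t}$, for $\mathbf t\ne0$, in a vector $V_\beta(\epsilon)$.

A linear relation among its entries has the form $c+H/Z_0^N+H'/Z_\beta^N=0$. Here $H$ and $H'$ have no constant term and have degree at most $N$ in each variable. By coprimality, $Z_0^N$ divides $H$. The degree bound makes $H$ a constant multiple of $Z_0^N$, and the constant term makes it zero. Likewise $H'=0$, and then $c=0$. So the entries of $V_\beta$ are linearly independent, and since they are analytic they remain so on a closed cube $\Omega\subset\Theta$.

The Gram matrix $\Sigma_{\beta'}=\int_\Omega V_{\beta'}V_{\beta'}^{\mathsf T}$ is thus invertible for $\beta'$ near $\beta$. If $g$ is the density of $\epsilon$, put

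$$
g'=g+1_\Omega\,V_{\beta'}^{\mathsf T}\,\Sigma_{\beta'}^{-1}\int(V_\beta-V_{\beta'})\,g .
$$

Then $\int V_{\beta'}g'=\int V_\beta g$. The correction tends to zero uniformly as $\beta'\to\beta$, so $g'$ is a positive density for $\beta'$ near $\beta$. The sufficient statistic has the same distribution in both models for each value of $X$. The same is true of the $N$ individuals, since arrays with equal sufficient statistics are equally likely. □

## 7 Conclusions

We have shown that the response graph of a random effects graphical model can be recovered in nearly quadratic time for pairwise interactions, and in time nearly $p^r$ for interactions of order $r$. No parametric form is needed for the site effects, and they may be dependent within and between sites. Site variation does change the statistical problem. With a fixed number of individuals per site, the number of sites must be exponential in the degree.

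Two questions remain. First, the constants in (8) are far too large for direct use, and the bound on $B$ is doubly exponential when $d$ and $\lambda$ grow together. We do not know whether a fast procedure can work with $\exp\{O(d+\lambda)\}\alpha^{-4}\log p$ sites. Second, our argument needs the widths to have light tails. It covers normal random effects, but not the $t$ errors that Johnson and Hoeting (2003) also suggest.

## References

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *Symposium on Theory of Computing, Proceedings*, 47:771–782.

Bresler, G., Mossel, E., and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing*, 42:563–578.

Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Symposium on Theory of Computing, Proceedings*, 50:735–748.

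Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica*, 78:159–168.

Chandrasekaran, G. and Klivans, A. (2024). Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499.

Guo, S., Tóth, V., Schölkopf, B., and Huszár, F. (2023). Causal de Finetti: on the identification of invariant causal structure in exchangeable data. *Advances in Neural Information Processing Systems*, 36.

Hamilton, L., Koehler, F., and Moitra, A. (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. *Advances in Neural Information Processing Systems*, 30.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

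Johnson, D. S. and Hoeting, J. A. (2003). Random effects graphical models for multiple site sampling. Manuscript, December 23, 2003.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *Foundations of Computer Science, Proceedings*, 58:343–354.

Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press, Oxford.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403.

Muroga, S. (1971). *Threshold Logic and Its Applications*. Wiley, New York.

Panchenko, D. (2013). *The Sherrington–Kirkpatrick Model*. Springer, New York.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Symposium on Discrete Algorithms, Proceedings*, 23:373–387.

Thompson, R., Wand, M. P., and Baladandayuthapani, V. (2026). Structure learning on clustered data. arXiv:2607.08238.

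Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *Advances in Neural Information Processing Systems*, 29.

Xie, H. and Honorio, J. (2022). Meta learning for high-dimensional Ising model selection using $\ell_1$-regularized logistic regression. arXiv:2208.09539.

## A Appendix: Proof of Lemma 4.2, statement 2

Fix $a$ and drop it from the notation. Let $\phi(y)$ be the vector of indicators $1\{y_I=b\}$ for $I\in\mathcal U$. It has at most $D$ entries. On the cells with $y_C=z$, we have $h=c\cdot\phi+\text{constant}$, where $c_{I,b}=0$ if $b$ has a zero coordinate. Put $\mathbf v=E_z[\rho\,\phi]$. It suffices to prove

$$
\|\mathbf v\|_2\ge\gamma\,E_z|\rho|,
$$

since squaring and summing over $a$ then gives the statement. We may assume $c\neq0$, because otherwise $\rho=0$. We treat the two expressions for $\gamma$ in turn.

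The first comes from the classical bound on the weights of a threshold function (Muroga, 1971). Consider the inequalities

$$
\operatorname{sign}\{h(y)-t\}\,\{c'\cdot\phi(y)-t'\}\ge1\qquad\text{for all }y_U\text{ with }h(y)\ne t,
$$

in the unknowns $(c',t')$. They are feasible, since a large multiple of $h-t$ satisfies them. There are at most $D+1$ unknowns, and all coefficients lie in $\{0,\pm1\}$. A minimal face of the solution set is the affine space on which some subsystem holds with equality. By Cramer's rule, it contains a point whose entries are at most $(D+1)!$ in absolute value. For this point, (7) and $E_z\rho=0$ give

$$
E_z|\rho|\le E_z[\rho\,(c'\cdot\phi-t')]=c'\cdot\mathbf v\le\sqrt D\,(D+1)!\,\|\mathbf v\|_2\le(D+2)!\,\|\mathbf v\|_2 .
$$

The second uses an anticoncentration argument of the kind found in Hamilton et al. (2017) and Klivans and Meka (2017). Let $c_*=\|c\|_\infty$, and choose $(I,b)$ to maximize $|c_{I,b}|(2D)^{|I|}$. Then $|c_{I,b}|\ge c_*(2D)^{-r}$, and every coefficient belonging to a larger set is at most $|c_{I,b}|/(2D)$ in absolute value.

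Fix $y_{U\setminus I}$, and take the mixed difference of $h-t$ between $0$ and $b$ in the coordinates of $I$. It equals $c_{I,b}$ plus at most $D$ coefficients of larger sets, so its absolute value is at least $|c_{I,b}|/2$. It is a signed sum of at most $2^{r-1}$ values of $h-t$. One of these values therefore has absolute value at least $c_*(4D)^{-r}$. The corresponding $y_I$ has probability at least $M^{-r}$ given $z$ and $y_{U\setminus I}$. Hence

$$
E_z|h-t|\ge c_*(4DM)^{-r}.
$$

Using (7) once more,

$$
c_*\sqrt D\,\|\mathbf v\|_2\ge c\cdot\mathbf v=E_z[\rho\,(h-t)]\ge M^{-2}\big(E_z|h-t|\big)^2\ge M^{-2}c_*(4DM)^{-r}E_z|\rho| .
$$

Therefore $\|\mathbf v\|_2\ge(4DM)^{-r-2}E_z|\rho|$. □
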